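# ASYMPTOTICALLY OPTIMAL STEP-SIZES FROM $k$ TRACES FOR THE LOGARITHMIC BARRIER METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crouzeix and Merikhi bound a log-determinant by means of two traces and deduce step-sizes for semi-definite programming. We determine the accuracy that $k$ exact traces allow as $k\to\infty$. Accuracy is measured by a shift of the spectrum for the lower bound on the log-determinant, and by the error on the reciprocal of the exact line-search step for the step-size. In both cases, the best worst-case accuracy over all dimensions is $(25/\sqrt6+o(1))(\ln k)^2k^{-5/2}$ times a Frobenius norm. For even $k$, a Gauss–Radau bound, which is theirs when $k=2$, attains it within a factor $\sqrt2+o(1)$. No bound on the condition number is needed.

**Keywords.** Linear semi-definite programming, barrier methods, line-search, power sums, Gauss–Radau quadrature.

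**Mathematics Subject Classification.** 90C22, 90C51, 15A42.

## 1. Introduction

We are concerned with the semi-definite program

$$\inf_y\Big[\,b^ty\ :\ B(y)=\sum_{i=1}^m y_iA_i-C\succeq0,\ y\in\mathbb R^m\Big],\tag{D}$$

whose data $A_i$ and $C$ are symmetric $n\times n$ matrices. The barrier method applies Newton's method to $f_r(y)=b^ty-r\ln\det B(y)$ for decreasing values of $r>0$. Let $d\ne0$ be the Newton direction at a strictly feasible point $y$. Write $B(y)=UU^t$ and $E=U^{-1}(\sum d_iA_i)(U^{-1})^t$. An exact line-search computes the minimizer $t_{\rm opt}$ of

$$\theta(t)=\frac{f_r(y+td)-f_r(y)}r=t\,[\operatorname{trace}E-\operatorname{trace}E^2]-\ln\det(I+tE).\tag{1}$$

Crouzeix and Merikhi [5] avoid this search through their Theorem 5 (see also [10]). It states that positive numbers $x_1,\dots,x_n$ with mean $\bar x$ and standard deviation $\sigma_x$ satisfy

$$\begin{aligned}\sum\ln x_i&\ \ge\ \ln\big(\bar x-\sigma_x\sqrt{n-1}\big)+(n-1)\ln\Big(\bar x+\frac{\sigma_x}{\sqrt{n-1}}\Big),\\ \sum\ln x_i&\ \le\ \ln\big(\bar x+\sigma_x\sqrt{n-1}\big)+(n-1)\ln\Big(\bar x-\frac{\sigma_x}{\sqrt{n-1}}\Big).\end{aligned}\tag{2}$$

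Here and below, $\ln s=-\infty$ for $s\le0$. The first inequality gives a majorant $\theta_0$ of $\theta$ with an explicit minimizer. Two traces allow nothing better than (2), but the resulting step may obtain only a fraction $O(n^{-1/2})$ of the exact decrease (Section 7).

We replace two traces by $k$ traces and determine what is gained. Put

$$\varepsilon_k=(\ln k)^2\,k^{-5/2},$$

and let $\|E\|$ be the Frobenius norm. The following statements hold for $k$ beyond a threshold that depends only on $c$.

- If $c>25/\sqrt6$, the best bounds on $\sum\ln x_i$ from $k$ power sums are exact up to a shift of the sample by $c\,\varepsilon_k\sigma_x\sqrt n$. Under the usual regularity assumptions on (D), some step $t$ depending only on $n$ and $\operatorname{trace}E,\dots,\operatorname{trace}E^k$ satisfies
$$0\le\frac1t-\frac1{t_{\rm opt}}\le c\,\varepsilon_k\|E\|,\qquad\frac{\theta(t)}{\theta(t_{\rm opt})}\ge\frac1{1+c\,\varepsilon_k\|E\|\,t_{\rm opt}}.\tag{3}$$
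- If $c>25/\sqrt3$ and $k$ is even, the lower bound and the step can be obtained from matrices of order $k/2+1$.
- If $c<25/\sqrt6$ and $n\ge k+k^5$, no lower bound and no feasible step based on these data has this accuracy. The same is true if $c<1/\sqrt6$ and $n\ge2k$.

Variants of the steps of [5], based on minorant functions, appear in [7,8]. Brady [4] describes the extremal samples with prescribed power sums. Quadrature bounds for determinants are classical [3,6]. Their lower bounds, like the recent ones of Sao [11], take a lower bound on the spectrum as an input.

Two works are closer to ours. Anari, Oveis Gharan, Saberi and Srivastava [1] show that $k>\ln n$ power sums of $n$ non-negative numbers determine the largest one within a factor $1+O((\ln n/k)^2)$. They also give a nearly matching lower bound. Their estimate uses another norm and depends on $n$. Needell, Swartworth and Woodruff [9] show that $\epsilon^{-2/5}$ matrix-vector products, up to logarithmic factors, are necessary and sufficient to detect an eigenvalue below $-\epsilon\|E\|$. Our exponent thus already occurs in a different information model. To our knowledge, the dimension-free rate for traces, its logarithmic factor, its exact constant and the comparison (3) are new.

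Section 2 recalls the quadrature that we use, and Section 3 constructs two families of polynomials. Section 4 compares samples with the same power sums. The improvement of (2) is in Section 5 and the step-sizes are treated in Section 6. Section 7 describes the computation and gives an example.

## 2. A brief background on power sums and quadrature

Whenever (D) is involved, we make the assumptions of [5]:

(H1) The matrices $A_i$ are linearly independent.

(H2) There are $y$ with $B(y)\succ0$ and $X\succ0$ with $\operatorname{trace}(A_iX)=b_i$ for all $i$.

Then $f_r$ has compact level sets [5, Section 3.2], so that $t_{\rm opt}$ exists.

A sample $\lambda\in\mathbb R^n$ is identified with the measure $\sum\delta_{\lambda_i}$. Its moments are $p_j=\sum\lambda_i^j$, with $p_0=n$ and $p_2=\|\lambda\|^2$. We write $\mu\sim_k\lambda$ when the sample $\mu$ has the same moments $p_0,\dots,p_k$. This relation is preserved by a common affine map and by appending common entries. For a finitely supported positive measure $\rho$, set

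$$\beta(\rho)=\max(0,-\min\operatorname{supp}\rho),\qquad S_\rho(z)=\int\frac{x^2}{z+x}\,d\rho(x)\quad(z>\beta(\rho)).$$

If $\lambda$ is the spectrum of $E$, differentiating (1) gives

$$\theta'(t)=S_\lambda(1/t)-p_2.\tag{4}$$

Let $k=2l\ge2$ and $H=(p_{i+j})_{0\le i,j\le l}$. We associate with $\lambda$ a measure $\nu_k$ that depends only on $p_0,\dots,p_k$. Its smallest node is denoted by $\xi_0$.

If $H$ is singular, then $\lambda$ has at most $l$ distinct entries. They are the roots of the non-zero polynomial of least degree whose coefficient vector lies in the kernel of $H$. The moments then determine the measure, and we take $\nu_k=\lambda$.

Otherwise, let $\Gamma(x,x')=(1,x,\dots,x^l)H^{-1}(1,x',\dots,x'^l)^t$. Any positive measure $\rho$ with moments $p_0,\dots,p_k$ satisfies $\int\Gamma(x,\cdot)^2d\rho=\Gamma(x,x)$, and therefore

$$\rho(\{x\})\,\Gamma(x,x)\le1.\tag{5}$$

Hence the equation $\Gamma(x,x)=1$ has a smallest real root $\xi_0$, and $\xi_0\le\min\lambda_i$. We take for $\nu_k$ the Gauss–Radau rule with prescribed node $\xi_0$:

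$$\nu_k=\sum_{j=0}^lw_j\delta_{\xi_j},\qquad w_j=\frac1{\Gamma(\xi_j,\xi_j)},$$

where $\xi_1,\dots,\xi_l$ are the roots of $\Gamma(\xi_0,\cdot)$. It is classical (see [6]) that these roots are real, simple and larger than $\xi_0$, and that $\nu_k$ has moments $p_0,\dots,p_k$.

In both cases $\nu_k(\{\xi_0\})\ge1$, and the construction commutes with increasing affine maps. For $k=2$ and a non-constant sample, the nodes are $\bar\lambda-\sigma_\lambda\sqrt{n-1}$ and $\bar\lambda+\sigma_\lambda/\sqrt{n-1}$, with weights $1$ and $n-1$. The first node is the bound of Wolkowicz and Styan [12].

The next result is the classical sign rule for the quadrature error.

**Proposition 1.** *Let $k$ be even, and let $\rho$ be either a sample $\mu\sim_k\lambda$ or the measure $\nu_{k+2}$. Then $\rho$ is carried by $[\xi_0,\infty)$, where $\xi_0$ is the smallest node of $\nu_k$. Moreover, $\int f\,d\nu_k\le\int f\,d\rho$ whenever $f^{(k+1)}\ge0$ on this interval.*

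*Proof.* If $H$ is singular, then $\rho=\nu_k$. Otherwise the first claim follows from (5), because the smallest atom of $\rho$ has mass at least 1.

Let $p$, of degree at most $k$, interpolate $f$ at $\xi_0$ and both $f$ and $f'$ at $\xi_1,\dots,\xi_l$. Hermite's remainder formula gives $f\ge p$ on $[\xi_0,\infty)$. Thus $\int f\,d\rho\ge\int p\,d\rho=\int p\,d\nu_k=\int f\,d\nu_k$. □

From now on, "$k$ large" and $o(1)$ refer to $k\to\infty$ with the constants $c,\alpha,\eta,\kappa,\dots$ fixed. They are uniform in $n$ and in the samples.

## 3. Some useful polynomials

Set $g(s)=\operatorname{arccosh}(1+2s)$. Then $g(s)\sim2\sqrt s$ as $s\to0$, and $sg'(s)=\sqrt{s/(1+s)}$ is increasing. Consequently, for positive $N_*,L,\varepsilon$ with $N_*\sqrt{\varepsilon/(\varepsilon+L)}\ge1$,

$$e^{N_*g(h/L)}\ge\frac h\varepsilon\,e^{N_*g(\varepsilon/L)}\qquad\text{for all }h\ge\varepsilon.\tag{6}$$

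In our applications $\varepsilon/L\to0$ and $N_*g(\varepsilon/L)\to\infty$, so the condition holds for $k$ large.

### 3.1. A polynomial for every position of the smallest entry

We multiply a Chebyshev polynomial by factors that vanish at the large entries. This deflation device goes back to [2] and is used in [9].

**Lemma 1.** *Let $k$ be large and $\varepsilon=9\varepsilon_k$. Let $\beta=\beta(\lambda)$ and assume $\|\lambda\|^2\le1+\beta^2$. There is a polynomial $q$ of degree at most $k/2-1$ such that $|q(\lambda_i)|\le1$ for all $i$ and*

$$q(-\beta-h)^2\ge k^{11/10}\,h/\varepsilon\qquad\text{for all }h\ge\varepsilon.$$

*Proof.* The squares of the entries $\lambda_i>-\beta$ add up to at most 1. Let $N=\lfloor k/2\rfloor-1$. We choose a polynomial $P$, a level $L$ and an integer $N_1$ as follows, and we put $J=\{i:P(\lambda_i)>L\}$.

If $\beta\le12/\sqrt N$, take $P(x)=x+\beta$, $L=16/\sqrt N$ and $N_1=N$. For $i\in J$ we have $\lambda_i>4/\sqrt N$, so $|J|\le N/16$.

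If $\beta>12/\sqrt N$, take $P(x)=x^2(x+\beta)/\beta^2$, $L=1/\sqrt N$ and $N_1=\lfloor N/3\rfloor$. Then $P(-\beta)=0$, and $|x|\le3/\sqrt N$ implies $P(x)\le\frac9N\cdot\frac5{4\beta}<L$. So $|J|\le N/9$.

In both cases $P\ge0$ on $[-\beta,\infty)$, and $P(-\beta-h)\le-h$ for $h\ge0$. Moreover $N_*=N_1-|J|$ satisfies $N_*/\sqrt L\ge(2/9-o(1))N^{5/4}$. With $T_j$ denoting the Chebyshev polynomials, define

$$q(x)=T_{N_*}\Big(1-\frac{2P(x)}L\Big)\prod_{i\in J}\Big(1-\frac{P(x)}{P(\lambda_i)}\Big).$$

Then $\deg q\le N$, $|q(\lambda_i)|\le1$ for all $i$, and $q(-\beta-h)\ge\frac12e^{N_*g(h/L)}$. Finally,

$$N_*g(\varepsilon/L)\ge\big(\tfrac43\,2^{-5/4}-o(1)\big)\ln k\ge0.56\ln k$$

for $k$ large. We conclude by (6). □

### 3.2. A sharper polynomial when $\beta$ is small

To reach the exact constant, we deflate with a Blaschke product and choose the level $L$ by averaging. The passage from the resulting function to a polynomial is the classical Faber transform.

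**Lemma 2.** *There is an absolute constant $C_0$, and for each $\eta\in(0,1)$ there is $\kappa\in(0,1)$, with the following property. Let $N\ge2$ be an integer, $0\le\beta\le\kappa/\sqrt N$ and $s\in\{-1,1\}$. Let $Z$ be a finite set of positive numbers with $\sum_{\zeta\in Z}\zeta^2\le1+\kappa$. Then there are real numbers $L$ and $N_*$ with*

$$L>\kappa/\sqrt N,\qquad N_*/\sqrt L\ge(1-\eta)(3/8)^{1/4}N^{5/4},\tag{7}$$

*a real polynomial $q$ of degree at most $N+1$, and a function $\varphi:\mathbb R\to\mathbb R$, such that:*

(a) *$\varphi=0$ on $[-\beta,L-\beta]$, and $\operatorname{sign}\varphi(x)=s\operatorname{sign}\prod_{\zeta\in Z}(x-\zeta)$ for $x>L-\beta$;*

(b) *$\varphi(-\beta-h)\ge e^{N_*g(h/L)}$ for all $h>0$;*

(c) *$|q-\varphi|\le C_0\ln N$ on $\mathbb R$.*

*Proof.* We first choose $L$. Put $L_0=\sqrt{8/(3N)}$, $L_1=\sqrt\kappa\,L_0$ and

$$N_*(L)=N-\sum_{\zeta\in Z,\ \zeta+\beta>L}\sqrt{1-\frac L{\zeta+\beta}}.$$

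Since $\beta\le\sqrt\kappa\,L_1$, the inequality $\zeta+\beta>L_1$ implies $\zeta+\beta\le\zeta/(1-\sqrt\kappa)$. Using $\int_0^uL\sqrt{1-L/u}\,dL=4u^2/15$, we obtain

$$\int_{L_1}^{L_0}N_*(L)\,L\,dL\ \ge\ \frac43(1-\kappa)-\frac4{15}\,\frac{1+\kappa}{(1-\sqrt\kappa)^2}.$$

As $\kappa\to0$, the right side tends to

$$\frac{16}{15}=\int_0^{L_0}N\sqrt{L/L_0}\;L\,dL.$$

Fix $\kappa$ so that this right side is at least $(1-\eta)\frac{16}{15}$. Then some $L\in[L_1,L_0]$ satisfies $N_*(L)\ge(1-\eta)N\sqrt{L/L_0}$. With $N_*=N_*(L)$, this gives (7).

Next we use the change of variable $x+\beta=\frac L4(2-w-w^{-1})$, with $|w|\le1$. The interval $[-\beta,L-\beta]$ corresponds to $|w|=1$, and the point $-\beta-h$ to $w=e^{-g(h/L)}$. As $x$ increases from $L-\beta$ to $\infty$, $w$ increases from $-1$ to $0$. Each $\zeta\in Z$ with $\zeta>L-\beta$ thus corresponds to a point $w=-a_\zeta$, where

$$0<a_\zeta<1,\qquad\frac{1-a_\zeta}{1+a_\zeta}=\sqrt{1-\frac L{\zeta+\beta}}.$$

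Choose $N'\in\{N,N+1\}$ with $(-1)^{N'}=s$, and let

$$Q(w)=\prod_{\zeta\in Z,\ \zeta>L-\beta}\frac{w+a_\zeta}{1+a_\zeta w}.$$

Set $\varphi=0$ on $[-\beta,L-\beta]$ and $\varphi(x)=w^{-N'}Q(w)$ elsewhere. Then (a) holds.

For $0<a<1$, the function $u\mapsto\ln\frac{1+ae^{-u}}{e^{-u}+a}$ vanishes at $0$. Its derivative is

$$\frac{1-a^2}{1+a^2+2a\cosh u}\le\frac{1-a}{1+a}.$$

Integrating up to $u=g(h/L)$ and summing over the factors of $Q$ gives (b).

Let $Q_0$ be the Taylor polynomial of $Q$ at $0$ of degree $N'-1$. On the unit circle $|Q|=1$, so the usual bound on the Lebesgue constants of Fourier series gives $|Q_0|\le C_1\ln N$ there, with $C_1$ absolute. Define

$$q=w^{-N'}Q_0(w)+w^{N'}Q_0(1/w).$$

This is a real combination of the $w^j+w^{-j}$ with $1\le j\le N'$, hence a polynomial in $x$ of degree at most $N'$. It is bounded by $2C_1\ln N$ when $|w|=1$. The function

$$q-w^{-N'}Q(w)=w^{N'}Q_0(1/w)-w^{-N'}\big(Q(w)-Q_0(w)\big)$$

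is holomorphic on the closed unit disc. By the maximum principle it is bounded there by $2C_1\ln N+1$. This proves (c). □

## 4. Samples with the same power sums

### 4.1. The smallest entry cannot drop much

**Proposition 2.** *Let $c>25/\sqrt6$ and let $k$ be large. If $\mu\sim_k\lambda$, $\beta=\beta(\lambda)$ and $\|\lambda\|^2\le1+\beta^2$, then $\min\mu_i>-\beta-c\,\varepsilon_k$.*

*Proof.* Put $\varepsilon=c\,\varepsilon_k$, so that $\varepsilon>9\varepsilon_k$. The assumption on $c$ allows us to choose $\eta\in(0,1)$ with

$$2(1-\eta)^{3/2}(3/8)^{1/4}\sqrt c>5.\tag{8}$$

Let $\kappa$ be given by Lemma 2, and suppose that $\min\mu_i\le-\beta-\varepsilon$.

If $\beta>\kappa/\sqrt k$, take $q$ from Lemma 1. Since $x^2q^2$ has degree at most $k$,

$$\beta^2k^{11/10}\le\sum\mu_i^2q(\mu_i)^2=\sum\lambda_i^2q(\lambda_i)^2\le1+\beta^2.$$

Thus $k^{11/10}\le1+k/\kappa^2$, which is false for $k$ large.

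Assume now $\beta\le\kappa/\sqrt k$, so that $\|\lambda\|^2=\|\mu\|^2\le1+\kappa$. Let

$$D(x)=\#\{i:\mu_i\le x\}-\#\{i:\lambda_i\le x\}.$$

For smooth $f$ we have $\int f'D=\sum f(\lambda_i)-\sum f(\mu_i)$. Hence $D$ is orthogonal to the polynomials of degree at most $k-1$. For $x\neq0$, $|D(x)|$ is at most the number of entries of the two samples lying at or beyond $x$, as seen from the origin. Therefore

$$\int|xD(x)|\,dx\le\tfrac12(\|\lambda\|^2+\|\mu\|^2)\le2.$$

As in [4], we use the fact that $D$, being integer-valued, needs two entries to change sign. List from left to right the maximal intervals on which $D$ is constant and non-zero. When two consecutive ones carry opposite signs, let $\zeta$ be the right end of the first and $\zeta'\ge\zeta$ the left end of the second. The intervals $[\zeta,\zeta']$ are disjoint, and each contains at least two of the $2n$ entries, counted with multiplicity. So the set $Z$ of the positive $\zeta$ satisfies

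$$\sum_{\zeta\in Z}\zeta^2\le\tfrac12(\|\lambda\|^2+\|\mu\|^2)\le1+\kappa.$$

Moreover, $D(x)\prod_{\zeta\in Z}(x-\zeta)$ does not change sign on $(0,\infty)$.

Apply Lemma 2 with $N=k-3$, choosing $s$ so that $\varphi D\le0$ on $(L-\beta,\infty)\subset(0,\infty)$. On $(-\infty,-\beta)$ we have $D\ge0$ and $\varphi>0$. Thus $x\varphi D\le0$ everywhere. Since $xq$ has degree at most $k-1$,

$$\int|x\varphi D|=\int x(q-\varphi)D\le2C_0\ln k.\tag{9}$$

On the other hand, $D\ge1$ on $[-\beta-\varepsilon,-\beta)$. By (7) and (8), $N_*g((1-\eta)\varepsilon/L)\ge5\ln k$ for $k$ large. Hence

$$\int|x\varphi D|\ge\int_{(1-\eta)\varepsilon}^{\varepsilon}h\,e^{N_*g(h/L)}dh\ge\eta(1-\eta)\varepsilon^2k^5=\eta(1-\eta)c^2(\ln k)^4.$$

This contradicts (9) for $k$ large. □

### 4.2. The functions $S$ agree up to a shift

**Theorem 1.** *Let $\lambda\ne0$, and consider one of the two cases:*

(a) *$c>25/\sqrt6$ and $\rho$ is a sample $\mu\sim_k\lambda$;*

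(b) *$c>25/\sqrt3$, $k$ is even and $\rho=\nu_k$.*

*Put $\varepsilon=c\,\varepsilon_k\|\lambda\|$. If $k\ge k_0(c)$, then for every $z>\beta(\lambda)$,*

$$z+\varepsilon>\beta(\rho)\qquad\text{and}\qquad S_\rho(z+\varepsilon)\le S_\lambda(z).$$

*Proof.* By homogeneity we assume $\|\lambda\|=1$.

(a) We make $-z$ the smallest eigenvalue of a rank-one modification. Let $\tau=1/S_\lambda(z)$ and

$$M_\lambda=\operatorname{diag}(\lambda)-\tau\lambda\lambda^t,\qquad M_\mu=\operatorname{diag}(\mu)-\tau\mu\mu^t.$$

We have

$$\det(uI+M_\lambda)=\big(1-\tau S_\lambda(u)\big)\prod(u+\lambda_i),\tag{10}$$

and likewise for $\mu$. The right side vanishes at $u=z$ and is positive for $u>z$. So the smallest eigenvalue of $M_\lambda$ is $-z$.

For large $u$, $S_\lambda(u)=\sum_{j\ge1}(-1)^{j-1}p_{j+1}u^{-j}$. Expanding the logarithm of (10) shows that $\operatorname{trace}M_\lambda^j$ depends only on $\tau,p_1,\dots,p_{j+1}$. The spectra of $M_\lambda$ and $M_\mu$ are therefore related by $\sim_{k-1}$.

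Jensen's inequality with the weights $\lambda_i^2$ gives $0<\tau\le z+p_3$. The convex function $\tau\mapsto\tau^2-2\tau p_3$ takes the values $0$ and $z^2-p_3^2$ at the ends of this range. Hence

$$\|M_\lambda\|^2=1-2\tau p_3+\tau^2\le1+z^2.$$

Apply Proposition 2 to the two spectra, with $k-1$ in place of $k$ and a constant in $(25/\sqrt6,c)$. Since $\varepsilon_{k-1}/\varepsilon_k\to1$, we get $M_\mu+(z+\varepsilon)I\succ0$. A fortiori $z+\varepsilon+\mu_i>0$ for all $i$. Formula (10) for $\mu$ now gives $\tau S_\mu(z+\varepsilon)<1$.

(b) Let $\beta=\beta(\lambda)\le1$. Fix $c'\in(25/\sqrt3,c)$, and put $\varepsilon'=c'\varepsilon_k$ and $\beta'=\max(\beta,\varepsilon')$. We claim that, for $k$ large, some polynomial $q$ of degree at most $k/2-1$ satisfies

$$|q(\lambda_i)|\le1\ \text{ for all }i,\qquad q(-\beta-h)^2\ge\frac{h\ln k}{\varepsilon'\beta'^2}\ \text{ for all }h\ge\varepsilon'.\tag{11}$$

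Choose $\eta\in(0,1)$ with $3^{1/4}(1-\eta)\sqrt{c'}>5$, and take $\kappa$ from Lemma 2. If $\beta>\kappa/\sqrt k$, then $\beta'^{-2}\le k/\kappa^2$ and Lemma 1 gives (11).

Otherwise, apply Lemma 2 with $N=k/2-2$ and with $Z$ the set of positive entries of $\lambda$. Then $\varphi(\lambda_i)=0$ for all $i$. After dividing the polynomial by $C_0\ln N$, we have $|q(\lambda_i)|\le1$ and

$$q(-\beta-h)\ge\frac{e^{N_*g(h/L)}}{C_0\ln N}-1,\qquad N_*g(\varepsilon'/L)\ge\big(\tfrac12\,3^{1/4}(1-\eta)\sqrt{c'}-o(1)\big)\ln k.$$

By (6), $q(-\beta-h)\ge k^{5/2}h/\varepsilon'$ for $h\ge\varepsilon'$ and $k$ large. Since $\beta'^{-2}\ln k\le k^5$, the claim follows.

Next, $\xi_0>-\beta-\varepsilon'$. Otherwise $|\xi_0|\ge\beta'$, and (11) would give

$$\ln k\le\xi_0^2q(\xi_0)^2\le\int x^2q^2\,d\nu_k=\sum\lambda_i^2q(\lambda_i)^2\le1.$$

Write $u=z+\varepsilon=\beta+h$, so that $h>\varepsilon$. Then $u+\xi_0\ge h-\varepsilon'\ge(1-c'/c)h$. In particular $u>\beta(\nu_k)$. The polynomial

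$$\psi(x)=\frac{(x-\xi_0)\,q(x)^2}{(u+\xi_0)\,q(-u)^2}$$

is non-negative on $[\xi_0,\infty)$, and $\psi(-u)=-1$. Hence $x^2(1+\psi(x))/(u+x)$ is a polynomial of degree at most $k$, and it has the same integral for $\nu_k$ as for $\lambda$. Using $\lambda_i-\xi_0\le\lambda_i+u$ and (11), we obtain

$$S_{\nu_k}(u)-S_\lambda(u)\le\sum\frac{\lambda_i^2\psi(\lambda_i)}{u+\lambda_i}\le\frac1{(u+\xi_0)q(-u)^2}\le\frac{\varepsilon'\beta'^2}{(1-c'/c)\,h^2\ln k}.$$

On the other hand,

$$S_\lambda(z)-S_\lambda(u)\ge\varepsilon\sum\frac{\lambda_i^2}{(u+\lambda_i)^2}\ge\varepsilon\max\Big(\frac{\beta^2}{h^2},\frac1{(h+2)^2}\Big)\ge\frac{\varepsilon\beta'^2}{9h^2}.$$

Here we used that $-\beta$ is an entry when $\beta>0$, that $u+\lambda_i\le h+2$, and that $\varepsilon'(h+2)\le3h$. For $k$ large, the last two displays give $S_{\nu_k}(u)\le S_\lambda(z)$. □

### 4.3. The constant $25/\sqrt6$ cannot be lowered

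**Proposition 3.** *Let $0<\alpha\le5$ and $0<c<\alpha^2/\sqrt6$. For $k$ large there are non-zero samples $\mu\sim_k\lambda$, of length at most $k+k^\alpha-1$, such that*

$$\min\lambda_i\ge0\qquad\text{and}\qquad\min\mu_i<-c\,\varepsilon_k\|\lambda\|.$$

*Proof.* Choose $\gamma\in(0,\alpha)$ with $\gamma^2/\sqrt6>c$, and then $\eta>0$ with $(1+\eta)\gamma+7\eta<\alpha$. Put $\omega_*=\gamma(\ln k)/k$. We construct two lists $\Omega,\Omega'$ of points of $[0,\pi]$ such that

$$\sum_{\omega\in\Omega}\cos j\omega-\sum_{\omega\in\Omega'}\cos j\omega=\cosh j\omega_*\qquad(0\le j\le k).\tag{12}$$

The sample $\lambda$ will consist of the numbers $\sin^2(\omega/2)$, $\omega\in\Omega$. The sample $\mu$ will consist of the numbers $\sin^2(\omega/2)$, $\omega\in\Omega'$, together with $-\sinh^2(\omega_*/2)$. Equation (12) says that $T_j(1-2x)$ has the same sum over both samples for $j\le k$, that is, $\mu\sim_k\lambda$.

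*An approximate solution near $0$.* Let $\chi$ be an even $C^\infty$ function, equal to 1 on $[-1,1]$ and to 0 outside $[-1-\eta,1+\eta]$. The real function

$$F(\omega)=\frac1\pi\sum_{j\in\mathbb Z}\chi(j/k)\cosh(j\omega_*)\,e^{ij\omega}$$

satisfies $\int_0^\pi F(\omega)\cos j\omega\,d\omega=\cosh j\omega_*$ for $0\le j\le k$.

For fixed $N\ge0$, the $N$-th derivative of $s\mapsto\chi(s/k)\cosh(s\omega_*)$ is $O\big(k^{(1+\eta)\gamma}(\ln k/k)^N\big)$. Multiplying $F$ by $(1-e^{i\omega})^N$ replaces its coefficients by their $N$-th differences, of which $O(k)$ are non-zero. Therefore

$$|F(\omega)|\le C_N\,k^{1+(1+\eta)\gamma}\Big(\frac{\ln k}{k\omega}\Big)^N\qquad(0<\omega\le\pi).\tag{13}$$

Set $G=k^{1+\alpha-6\eta}$, $n_1=\lceil k^{\alpha-5\eta}\rceil$ and $\omega_0=n_1/G\sim k^{\eta-1}$. Applying (13) with $N=0$, and then with a large fixed $N$, gives for $k$ large

$$|F|\le G/2,\qquad\int_{\omega_0}^\pi|F|\le1/k.$$

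Starting from 0, cut $n_1+1$ consecutive intervals of mass 1 for the density $G+F$. Let $\Omega_1$ be the list of their barycentres and $\omega_1$ the end of the last interval. Likewise cut $[0,\omega_0]$ into $n_1$ intervals of mass 1 for the density $G$, and let $\Omega_1'$ be the list of their barycentres.

All these intervals have length at most $2/G$. By Taylor's formula, the weighted integral of $\cos j\omega$ over one of them differs from its value at the barycentre by at most $2k^2/G^2$, for $j\le k$. Since $\int_0^\pi F=1$, the mass of $G+F$ between $\omega_0$ and $\omega_1$ is at most $1/k$. Hence the residuals

$$e_j=\cosh j\omega_*-\sum_{\Omega_1}\cos j\omega+\sum_{\Omega_1'}\cos j\omega$$

satisfy $e_0=0$ and

$$|e_j|\le\frac2k+(2n_1+1)\frac{2k^2}{G^2}=O(k^{-1}+k^{7\eta-\alpha})\qquad(1\le j\le k).$$

In particular $\sum_{j=1}^k|e_j|/j\le1/4$ for $k$ large.

*An exact correction.* Let $V(w)=1+\sum_{j=1}^kv_jw^j$ be the Taylor polynomial of degree $k$ of $\exp(-2\sum_{j=1}^ke_jw^j/j)$. Then $\sum|v_j|\le e^{1/2}-1<1$. So the function

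$$\cos(k+1)\omega+\sum_{j=1}^kv_j\cos(k+1-j)\omega$$

alternates in sign at the multiples of $\pi/(k+1)$. It has $k+1$ zeros in $(0,\pi)$, which form a list $\Omega_2$. Factoring it as a polynomial in $\cos\omega$ gives

$$\prod_{\omega\in\Omega_2}(1-2w\cos\omega+w^2)=V(w)+w^{2k+2}V(1/w).$$

Taking logarithms and comparing coefficients, we find $\sum_{\Omega_2}\cos j\omega=e_j$ for $1\le j\le k$. For the list $\Omega_2'$ of the $k+1$ zeros of $\cos(k+1)\omega$ in $(0,\pi)$, the same sums vanish. The concatenated lists $\Omega=(\Omega_1,\Omega_2)$ and $\Omega'=(\Omega_1',\Omega_2')$ thus satisfy (12).

*The size of the samples.* Their length is $n_1+k+2$, which is at most $k+k^\alpha-1$ for $k$ large. Since $\sin^4(\omega/2)=\frac38-\frac12\cos\omega+\frac18\cos2\omega$ and $n_1\omega_0^4=O(k^{\alpha-4-\eta})=o(k)$,

$$\|\lambda\|^2=\|\mu\|^2\le\sinh^4(\omega_*/2)+n_1\omega_0^4+\tfrac38(k+1)=\big(\tfrac38+o(1)\big)k.$$

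As $-\min\mu_i\ge\omega_*^2/4$, we get $-\min\mu_i\ge(\gamma^2/\sqrt6-o(1))\,\varepsilon_k\|\lambda\|$. □

**Remark.** The samples $1-\lambda$ and $1-\mu$ are non-negative, and the ratio of their largest entries is at least $1+\gamma^2(\ln k)^2/(4k^2)$. Taking $\alpha=1$ and appending zeros shows that the factor $1+O((\ln n/k)^2)$ of [1] has the right order when $n=2k$. The lower bound given there is $1+\Omega(k^{-2})$ in that case.

## 5. The inequalities for the sum of logarithms

Let $x$ be a non-constant sample of $n$ positive numbers. The best bounds on $\sum\ln x_i$ from $k$ power sums are

$$\mathcal A_k=\inf_{x'\sim_kx}\sum\ln x_i',\qquad\mathcal B_k=\sup_{x'\sim_kx}\sum\ln x_i'.$$

The right sides of (2) are $\mathcal A_2$ and $\mathcal B_2$. For even $k$ we also have the explicit quantity $\mathcal R_k=\int\ln\,d\nu_k$, where $\nu_k$ is built from $x$. Finally, set

$$\Phi_x(s)=\sum\ln(x_i+s)-n\ln(1+s/\bar x)\qquad(s>-\min x_i).$$

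This is the sum of the logarithms after the deviations $x_i-\bar x$ have been multiplied by $\bar x/(\bar x+s)$. In particular $\Phi_x(0)=\sum\ln x_i$.

**Theorem 2.** *Put $\varepsilon=c\,\varepsilon_k\,\sigma_x\sqrt n$.*

(a) *For every even $k\ge2$, we have $\mathcal A_2=\mathcal R_2\le\mathcal R_k\le\mathcal R_{k+2}$ and $\mathcal R_k\le\mathcal A_k\le\sum\ln x_i$.*

(b) *If $c>25/\sqrt6$ and $k\ge k_0(c)$, then*

$$\Phi_x(-\varepsilon)\le\mathcal A_k\le\sum\ln x_i\le\mathcal B_k\le\Phi_x(\varepsilon),$$

*where the first inequality requires $\min x_i>\varepsilon$.*

(c) *If $c>25/\sqrt3$, $k\ge k_0(c)$ is even and $\min x_i>\varepsilon$, then $\Phi_x(-\varepsilon)\le\mathcal R_k$.*

(d) *If $0<\alpha\le5$, $0<c<\alpha^2/\sqrt6$, $k\ge k_0(\alpha,c)$ and $n\ge k+k^\alpha$, then some sample $x$ has $\min x_i>\varepsilon$ and $\mathcal A_k=-\infty$.*

*Proof.* (a) The nodes of $\nu_2$ were given in Section 2, and they show that $\mathcal R_2=\mathcal A_2$. If the smallest node of $\nu_k$ is not positive, then $\mathcal R_k=-\infty$. Otherwise apply Proposition 1 with $f=\ln$.

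(b), (c) Let $\lambda_i=x_i-\bar x$. Then $\|\lambda\|=\sigma_x\sqrt n$ and $\beta(\lambda)=\bar x-\min x_i$. For a measure $\rho$ with first moment zero and $z>\beta(\rho)$, differentiation shows that

$$W_\rho(z):=-\int\ln(1+s/z)\,d\rho(s)=\int_z^\infty\frac{S_\rho(u)}{u^2}\,du.$$

In both cases of Theorem 1 it follows that

$$W_\rho(z+\varepsilon)=\int_z^\infty\frac{S_\rho(u+\varepsilon)}{(u+\varepsilon)^2}\,du\le W_\lambda(z)\qquad(z>\beta(\lambda)).\tag{14}$$

Now $\Phi_x(s)=n\ln\bar x-W_\lambda(\bar x+s)$. Taking $z=\bar x-\varepsilon$ in (14) gives the lower bounds on $\mathcal A_k$ and $\mathcal R_k$.

For the upper bound, let $x'\sim_kx$ be positive and put $\mu_i=x_i'-\bar x$. Exchange the roles of $\lambda$ and $\mu$ in (14) and take $z=\bar x$. We get $W_\lambda(\bar x+\varepsilon)\le W_\mu(\bar x)$, that is, $\sum\ln x_i'\le\Phi_x(\varepsilon)$.

(d) Complete the samples of Proposition 3 with zeros to length $n$. Put $a=-\min\mu_i$, $x_i=\lambda_i+a$ and $x_i'=\mu_i+a$. Then $x'\sim_kx$ and $\min x_i'=0$, while $\min x_i\ge a>c\,\varepsilon_k\|\lambda\|\ge\varepsilon$. □

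In particular, (b) gives $\sum\ln(x_i-\varepsilon)\le\mathcal A_k\le\mathcal B_k\le\sum\ln(x_i+\varepsilon)$. By (d) with $\alpha=5$, the constant $25/\sqrt6$ is exact for the lower bound.

This exactness does not depend on the convention for $\ln0$. If $a$ is replaced by $a+s$ in the proof of (d), both samples are positive. As $s\downarrow0$, $\sum\ln x_i'\to-\infty$ while $\Phi_x(-\varepsilon)$ stays bounded. We do not claim that the constants obtained for $\mathcal B_k$ and $\mathcal R_k$ are exact.

## 6. Back to the step-size

Let $\lambda$ be the spectrum of $E$. By (H1), $\lambda\ne0$. For even $k$, define

$$\theta^{(k)}(t)=t(p_1-p_2)-\int\ln(1+tx)\,d\nu_k(x).$$

Proposition 1 gives, for all $t>0$,

$$\theta(t)\le\dots\le\theta^{(6)}(t)\le\theta^{(4)}(t)\le\theta^{(2)}(t)=\theta_0(t),$$

where $\theta_0$ is the best of the three majorants of [5].

The derivative of $\theta^{(k)}$ is $S_{\nu_k}(1/t)-p_2$. It is at least $\theta'(t)$, by (4) and Proposition 1 applied to $f(x)=-x^2/(t^{-1}+x)$. It increases strictly from $-p_2$, and it tends to $+\infty$ at the end of the domain when that domain is bounded. So $\theta^{(k)}$ has a unique minimizer $t_k$, and $0<t_k\le t_{\rm opt}$.

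For any $k\ge2$, we also consider

$$t_k^*=\sup\big[\,t>0\ :\ 1/t>\beta(\mu)\text{ and }S_\mu(1/t)\le p_2\text{ for all }\mu\sim_k\lambda\,\big].$$

Taking $\mu=\lambda$ shows that $t_k^*\le t_{\rm opt}$. Both steps depend only on $n,p_1,\dots,p_k$, and both keep the iterate strictly feasible.

**Theorem 3.** *Assume (H1), (H2) and $k\ge k_0(c)$. Then (3) holds for $t=t_k^*$ if $c>25/\sqrt6$. It holds for $t=t_k$ if $c>25/\sqrt3$ and $k$ is even.*

*Proof.* Let $z=1/t_{\rm opt}$ and $\varepsilon=c\,\varepsilon_k\|E\|$. By (4), $S_\lambda(z)=p_2$. Theorem 1 gives $z+\varepsilon>\beta(\rho)$ and $S_\rho(z+\varepsilon)\le p_2$, for every sample $\rho\sim_k\lambda$ in the first case and for $\rho=\nu_k$ in the second. Hence $1/(z+\varepsilon)\le t\le t_{\rm opt}$, which is the first part of (3).

Since $\theta$ is convex and $\theta(0)=0$, we have $\theta(t)\le(t/t_{\rm opt})\,\theta(t_{\rm opt})<0$. The second part follows from $t/t_{\rm opt}\ge1/(1+\varepsilon t_{\rm opt})$. □

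For instance, if $\|E\|\,t_{\rm opt}\le\Delta$ with $\Delta\ge2$, then $O(\Delta^{2/5}(\ln\Delta)^{4/5})$ traces give half of the exact decrease, in every dimension.

The next theorem shows that no rule improves the constant obtained for $t_k^*$, whether or not it comes from a majorant.

**Theorem 4.** *Let $0<\alpha\le5$, $0<c<\alpha^2/\sqrt6$, $k\ge k_0(\alpha,c)$ and $n\ge k+k^\alpha$. Consider a rule that gives $t>0$ as a function of $n,p_1,\dots,p_k$ and always keeps the iterate strictly feasible. Then there are a problem (D) of order $n$ satisfying (H1) and (H2), and a strictly feasible point, at which*

$$\frac1t-\frac1{t_{\rm opt}}>c\,\varepsilon_k\|E\|\qquad\text{and}\qquad\frac{\theta(t)}{\theta(t_{\rm opt})}<\frac1{1+c\,\varepsilon_k\|E\|\,t_{\rm opt}}.$$

*Proof.* First, every indefinite symmetric matrix $E$ occurs in (1). Take $m=1$, $A_1=E$, $C=-I$, $y=0$ and $b=r(\operatorname{trace}E-\operatorname{trace}E^2)$. The Newton direction is then $d=1$. Assumption (H1) is clear. Assumption (H2) holds because $B(0)=I$ and $\operatorname{trace}(EX)$ takes every real value on the matrices $X\succ0$.

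Complete the samples $\lambda,\mu$ of Proposition 3 with zeros to length $n-1$, and put $a=-\min\mu_i>c\,\varepsilon_k\|\lambda\|$. For $R>0$, let

$$E=\operatorname{diag}(R\lambda,-1),\qquad E'=\operatorname{diag}(R\mu,-1).$$

Both matrices are indefinite, because $\sum\mu_i=\sum\lambda_i>0$. The rule gives the same $t$ for both, and feasibility for $E'$ forces $t<1/(Ra)$.

We now consider the problem associated with $E$, and let $R\to\infty$ with $k$ and $n$ fixed. Then $\|E\|=\sqrt{p_2}\sim R\|\lambda\|$. The eigenvalue $-1$ gives $t_{\rm opt}<1$. For the spectrum of $E$ we have $S(z)\le p_2/(z-1)$ when $z>1$, so $1/t_{\rm opt}\le2$. Thus $1/t-1/t_{\rm opt}>Ra-2$, which proves the first inequality for large $R$.

By convexity, $\theta(t)\ge-tp_2$. For each fixed $s\in(0,1)$, $\theta(t_{\rm opt})\le\theta(s)=-sp_2+O(R)$. Hence

$$\limsup_{R\to\infty}R\,\frac{\theta(t)}{\theta(t_{\rm opt})}\le\frac1a<\frac1{c\,\varepsilon_k\|\lambda\|}\le\liminf_{R\to\infty}\frac R{1+c\,\varepsilon_k\|E\|\,t_{\rm opt}}.$$

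This proves the second inequality for large $R$. □

## 7. Description of the step and an example

For $k=2l$, the step $t_k$ is obtained as follows.

**(a)** Compute $E^2,\dots,E^l$, and then $p_{i+j}=\operatorname{trace}(E^iE^j)$ for $0\le i,j\le l$.

**(b)** Compute the nodes $\xi_j$ and weights $w_j$ of $\nu_k$ from the matrix $H$, as in Section 2.

**(c)** Put $v_j=\sqrt{w_j}\,\xi_j$. By the identity used in (10), $-1/t_k$ is the smallest eigenvalue of $\operatorname{diag}(\xi)-vv^t/p_2$.

Only (a) involves matrices of order $n$.

As an example, let $n$ be even, and let $E$ have the eigenvalues $1$ and $-1$, each $n/2$ times. Then

$$\theta(t)=-nt-\frac n2\ln(1-t^2),\qquad t_{\rm opt}=\frac{\sqrt5-1}2,\qquad\theta(t_{\rm opt})<-0.37\,n.$$

The three steps of [5] lie in the domain of $\theta_0$, so they are smaller than $1/\sqrt{n-1}$. They decrease $\theta$ by less than $n/\sqrt{n-1}$, and their reciprocals exceed $1/t_{\rm opt}$ by at least $(1-o(1))\|E\|$ as $n\to\infty$. Here $\nu_4=\lambda$, so $t_4=t_{\rm opt}$.

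Our results measure the information carried by exact traces, and they make no claim about running time or rounding errors. For a dense matrix and large $k$, step (a) costs more than a numerical diagonalization. The inequalities $\theta\le\theta^{(k)}\le\theta_0$ hold for every even $k$, whereas the accuracy estimates need $k\ge k_0$, a threshold that we have not computed.

## References

[1] N. Anari, S. Oveis Gharan, A. Saberi and N. Srivastava, Approximating the largest root and applications to interlacing families. arXiv:1704.03892 (2017).

[2] O. Axelsson and G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* **48** (1986) 499–523.

[3] Z. Bai and G.H. Golub, Bounds for the trace of the inverse and the determinant of symmetric positive definite matrices. *Ann. Numer. Math.* **4** (1997) 29–38.

[4] Z. Brady, Inequalities and higher order convexity. arXiv:1108.5249 (2011).

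[5] J.-P. Crouzeix and B. Merikhi, A logarithm barrier method for semi-definite programming. *RAIRO-Oper. Res.* **42** (2008) 123–139.

[6] G.H. Golub and G. Meurant, *Matrices, Moments and Quadrature with Applications.* Princeton University Press (2010).

[7] A. Leulmi, Logarithmic barrier method via minorant function for linear semidefinite programming. *Ann. Math. Sil.* **37** (2023) 95–116.

[8] A. Leulmi, B. Merikhi and D. Benterki, Study of a logarithmic barrier approach for linear semidefinite programming. *J. Sib. Fed. Univ. Math. Phys.* **11** (2018) 300–312.

[9] D. Needell, W. Swartworth and D.P. Woodruff, Testing positive semidefiniteness using linear measurements. arXiv:2204.03782 (2022).

[10] B. Rodin, Variance and the inequality of arithmetic and geometric means. *Rocky Mountain J. Math.* **47** (2017) 637–648.

[11] P. Sao, What trace powers reveal about log-determinants: closed-form estimators, certificates, and failure modes. arXiv:2601.12612 (2026).

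[12] H. Wolkowicz and G.P.H. Styan, Bounds for eigenvalues using traces. *Linear Algebra Appl.* **29** (1980) 471–506.
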